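# Treasure Hunting by a Mobile Robot with Subpolylogarithmic Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot starts at a vertex $s$ of an unknown undirected graph with finite degrees and unit-length edges. It must find a treasure at an unknown distance $d$. The robot has unbounded memory and recognizes the vertices and edges it has seen. Let $e(d)$ be the number of edges with an end at distance less than $d$ from $s$. In the worst case $\Omega(e(d))$ edge traversals are necessary, and the best published algorithm makes $O(e(d)\log d)$. We give a deterministic algorithm that makes

$$e(d)\cdot 2^{O(\sqrt{\log\log d\,\log\log\log d})}$$

traversals on every such graph. The overhead is therefore asymptotically smaller than every positive power of $\log d$. The search is also nearly breadth-first: if the nearest unvisited vertex is at distance $\delta$ from $s$, the robot knows a way home of length $\delta+o(\delta)$.

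We also show that a ball of given radius can be explored with the same overhead by a robot that never leaves it.

## 1 Introduction

Breadth-first search finds a vertex at distance $d$ after examining at most $e(d)$ edges. A robot cannot imitate it at this cost, because it has to walk between the vertices it expands. If it saves on walking by running ahead in one direction, it may spend its effort in a huge region just beyond the treasure.

Awerbuch, Betke, Rivest, and Singh [2] studied this *teleport-free* form of breadth-first search. Their algorithm is nearly linear in the size of the ball of radius $d+o(d)$. They conjectured that a nearly linear bound is impossible for the ball of radius $d$ itself, which can be far smaller. Bouchard, Dieudonné, Labourel, and Pelc [6] refuted the conjecture with an $O(e(d)\log d)$ algorithm. What remains is to determine how much the inability to teleport really costs.

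A logarithm looks like the natural answer, for two separate reasons.

* Suppose $d$ is known. Exploration at linear cost needs a margin in which to overshoot. A robot that uses it to approach the boundary of the ball halves the remaining gap $\log d$ times, and tours the whole frontier each time.
* Suppose every ball can be explored at linear cost, as in a tree. The robot must still find the largest ball it can afford, and binary search takes $\log d$ attempts.

We reduce both factors to $(\log d)^{o(1)}$.

For the first, the robot lets small groups of frontier vertices advance independently through many halvings. Work is wasted when two groups run into the same territory. If the groups were far apart, however, the collision reveals a shortcut, and later tours of the frontier become cheaper. We ration the work so that shortcuts pay for the waste, and we bound the number of shortcuts by a girth argument.

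For the second, the robot guesses many bits of the radius from a small part of the frontier, and checks the guess on the whole. Every outcome of the check is useful. It confirms the bits, eliminates that part of the frontier, or shows that the ball can be enlarged substantially.

### Previous work

The recursive strip algorithm of [2], which builds on work of Awerbuch and Gallager [3], learns a graph piecemeal in $O(E+V2^{O(\sqrt{\log V\log\log V})})$ traversals. Our overhead has the same form, with $\log d$ in place of $V$, because our recursion divides the bits of the radius where theirs divides the radius. Awerbuch and Kobourov [4] reduced the overhead of piecemeal learning to a polylogarithm, and Duncan, Kobourov, and Kumar [7] made it constant. For treasure hunting, [7] gives $O(e((1+\alpha)d))$ for any fixed $\alpha>0$, which is not bounded by any function of $e(d)$.

Doubling a budget and searching for the radius it allows is the strategy of [6]. Helmert et al. [9] use it in heuristic search, also with logarithmic overhead. Karp, Saks, and Wigderson [11] use recursive calls with smaller budgets to select from a heap by walking in it.

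We borrow several tools. Section 3 adapts the idea in [7] of paying for a trip with a large tree at its destination. Lemma 4 truncates the ball-carving decompositions of [5, 12] and nests them, as Jia et al. [10] do for universal Steiner trees. Lemma 8 is modelled on the analysis of greedy spanners [1]. The loop in Section 5 resembles the search for an extremum by threshold queries [8].

## 2 Model and statement of main results

The graph $G$ is connected, undirected, and possibly infinite, and all its degrees are finite. The robot recognizes visited vertices and traversed edges. It sees which edges at its current vertex are untraversed, but not where they lead. Each traversal costs one, and computation is free. Logarithms are to base 2. Put

$$F(d)=2^{c\sqrt{\log\log d\,\log\log\log d}}$$

for a sufficiently large absolute constant $c$, and $F(d)=F(16)$ for $d<16$.

### 2.1 Exploring a ball

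**Theorem 1** *Given $r$, a deterministic robot can traverse all the edges counted by $e(r)$, and no others, in at most $e(r)F(r)$ traversals. It always knows a path to $s$ of length at most $r$.*

This is proved in Section 4.

### 2.2 Treasure hunting

**Theorem 2** *There is a deterministic algorithm, given no information about $G$, with the following properties.*

1. *For every $d\ge1$, it traverses all the edges counted by $e(d)$ within its first $e(d)F(d)$ traversals. In particular it has then found any treasure at distance $d$.*
2. *Whenever the nearest unvisited vertex is at distance $\delta$ from $s$, the robot knows a path to $s$ of length at most $\delta+o(\delta)$.*

*Both properties can be kept if the robot must also return to $s$ at least once every $2\delta+o(\delta)$ traversals, for a suitable $o(\delta)$ term.*

This is proved in Section 6.

### 2.3 Conventions for subroutines

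Let $K$ be the *known graph*, consisting of $s$ and the edges traversed so far. A subroutine runs *in* a subgraph $H$ of $G$, *from* a finite nonempty set $X$ of visited vertices, called its *sources*. It starts and ends at the same source. The *depth* of a vertex is its distance from $X$ in $H$. We write $\mathrm{vol}_H(X,r)$ for the number of edges of $H$ with an end of depth less than $r$.

A subroutine has two operations.

* A *move* traverses an edge of $K$, which need not belong to $H$.
* A *probe* asks the caller for an edge of $H$ at the current vertex that has not yet been *reported* to this run. The edge belongs to $K$ from then on. If there is no such edge, the run is told so, and the vertex is *expanded*.

A caller answers a probe from memory or by probing in turn. The outermost caller crosses an unknown edge and comes back. The number of traversals is thus the number of moves plus twice the number of edges of $K$.

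Our guarantees hold for every $H$ and every order of reporting, even if $K$ acquires other edges during the run. At any moment, the run so far is also a valid run in the subgraph of edges reported so far. This has three consequences.

* The caller may delete unreported edges from $H$ during a run.
* In a bound on moves, $\mathrm{vol}_H$ may be replaced by the number of reported edges, even if the run is aborted.
* If a subroutine probes only at depths less than $r$, each vertex it probes is joined to $X$ by a path of fewer than $r$ reported edges.

We need a measure of how hard it is to travel among the sources. For an integer $\rho\ge0$, let $N(X,\rho)$ be the least number of parts in a partition of $X$ into sets of diameter at most $\rho$, with distances taken in $K$. The *spread* of $X$ is

$$\Phi(X)=\sum_{\rho=0}^{\operatorname{diam}X}N(X,\rho).$$

It does not increase when $X$ shrinks or $K$ grows.

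**Lemma 1** *(a) The robot can tour $X$ in $2\Phi(X)$ moves.*

*(b) Let $Y$ be a nonempty set of vertices at depth $t$ of a forest in $K$ rooted at $X$, and let $n_i$ be the number of their ancestors at depth $i$. Then $N(Y,\rho)\le n_{t-\lfloor\rho/2\rfloor}$ for $\rho<2t$, and $N(Y,\rho)\le N(X,\rho-2t)$ for $\rho\ge2t$. Hence*

$$\Phi(Y)\le\Phi(X)+2(n_1+\dots+n_t).$$

**Proof:** (a) A minimum spanning tree of the metric on $X$ has fewer than $N(X,\rho)$ edges longer than $\rho$. Sum over $\rho$, and walk around the tree.

(b) Group the vertices of $Y$ by their ancestors $\lfloor\rho/2\rfloor$ steps up, or by the parts of $X$ containing their roots. Also $\operatorname{diam}Y\le\operatorname{diam}X+2t$. □

## 3 Exploring with a wide margin: Coarse-Sweep

A *sweep* with integer parameters $a\ge0$ and $b\ge1$ must expand every vertex of depth less than $a$. It may probe only vertices of depth less than $a+b-1$. Thus $b=1$ allows no overshoot.

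The sweep has *precision* $k$ if $a+b\le2^kb$. Let $U(k)$ be the least number, at least 1, such that sweeps of precision $k$ can be done in

$$U(k)\,\bigl(\Phi(X)+\mathrm{vol}_H(X,a+b-1)\bigr)$$

moves, with $\Phi(X)$ measured at the start.

**Lemma 2** $U(2)=O(1)$.

**Proof:** Here $a\le3b$. If $b\le2$, expand the at most six layers in turn, using Lemma 1 to tour each.

Otherwise put $z=\lfloor b/3\rfloor$. Call a vertex *reached* if it is a source or an end of a reported edge. To *grow* from $v$ is to run a depth-first search from $v$ that enters only vertices not reached before. It expands the vertices fewer than $z$ steps down its search tree, and leaves those $z$ steps down unexpanded. If there are any of the latter, the search tree is a *patch*. Patches are edge-disjoint, and each has at least $z$ edges and diameter at most $2z$.

```
COARSE-SWEEP(X, a, b)
  tour X, growing from each source
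  tour X again, and at each source x do
      while fewer than a reported edges join x to an unexpanded vertex do
          relocate to that vertex
          walk around its patch, growing from each unexpanded leaf
          relocate to x
```

After the first tour, every vertex left unexpanded is a leaf of the patch that first reached it. Each patch is handled at most once. The trip to it and back costs $2a=O(z)$ moves, which its size covers. This gives the bound on moves.

When the loop at $x$ ends, induction on distance shows that all vertices at distance less than $a$ from $x$ in $H$ are expanded. Every probe is at depth at most $(a-1)+2z+(z-1)<a+b-1$. □

## 4 The recursive sweep algorithm

Fix an integer $g\ge2$, and put $Q=2^g$ and $\beta=40g$. In this section $\tilde O$ hides a factor polynomial in $g$ and nothing else.

**Theorem 3** *For every integer $q\ge1$, we have $U(Qq)=\tilde O(U(q+1)+Q)$.*

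Consider a sweep of precision $Qq$, and write $W=\Phi(X)+\mathrm{vol}_H(X,a+b-1)$. We divide it into $Q$ stages. Each stage may tour the frontier. The difficulty is that a recursive call on the whole frontier could cost $U(q+1)W$, which we cannot afford in every stage.

### 4.1 The stages

For $0\le j\le Q$ put

$$b_j=2^{(Q-j)q}b,\qquad r_j=\max(0,\,a+b-b_j).$$

Then $r_0=0$ and $r_Q=a$. Stage $j\ge1$ is skipped if $r_j=0$. Otherwise it begins with all vertices of depth less than $r_{j-1}$ expanded. Its sources are the set $Y_j$ of vertices of depth $r_{j-1}$; if there are none, the sweep is over. Put

$$a'=r_j-r_{j-1},\qquad b'=\lceil b_j/2\rceil,\qquad S_j=a'+b'\ge2.$$

The stage expands every vertex at distance less than $a'$ from $Y_j$ in $H$. It does so by *subsweeps* with parameters $(a',b')$, run from subsets of $Y_j$ in subgraphs of $H$.

Since $S_j\le b_{j-1}\le2^{q+1}b'$, subsweeps have precision $q+1$. They probe at depth at most $r_j+b'-2\le a+b-2$, as required. Note also that

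$$a-r_{j-1}=a'+b_j-b\le2S_j.\tag{1}$$

Let $M_j=\mathrm{vol}_H(Y_j,S_j-1)$. Measure $\Phi(Y_j)$ at the start of the stage, and let $\Psi_j$ be the sum of its terms with $\rho<S_j$.

**Lemma 3** *We have $\Phi(Y_j)\le2W$, $\ \sum_jM_j\le6W$, and $\ \sum_j\Psi_j\le14W$.*

**Proof:** The first bound is Lemma 1(b), applied to a shortest-path forest.

A vertex of depth $D$ within distance $S_j-2$ of $Y_j$ satisfies $b_j/2<a+b-D<2b_{j-1}$. This holds for at most three values of $j$. So each edge is counted in at most six of the $M_j$.

By Lemma 1(b), the terms of $\Psi_j$ with $\rho<2r_{j-1}$ sum to at most $2M_j$, because each ancestor involved has its parent edge counted in $M_j$. The other terms sum to at most $\Phi(X)$. They occur only in the first two executed stages, since $r_{j-2}>0$ implies $r_{j-1}>b_{j-2}-b_{j-1}\ge S_j$. □

### 4.2 One stage

Fix a stage and drop the index $j$. Write $|xy|$ for the distance in $K$ **at the start of the stage**. Distances between sources, and the numbers $N(Y,\rho)$, refer to this metric unless we say otherwise. Put $\rho_t=\beta^t$.

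**Lemma 4** *There are partitions $\mathcal P_0,\dots,\mathcal P_h$ of $Y$, each refining the next, that run from the singletons to $\{Y\}$ and have these properties.*

*(a) Parts of $\mathcal P_t$ have diameter at most $\rho_t$, and $|\mathcal P_{t+1}|\le N(Y,\rho_t)$.*

*(b) All but at most $2N(Y,\rho_t)/Q$ parts of $\mathcal P_{t+1}$ can be marked regular, so that every ball of radius $7\rho_t$ meets at most $g$ regular parts.*

*(c) For $l<h$,*

$$\sum_{t\le l}\rho_tN(Y,\rho_t)\le2\beta\sum_{\rho\le\min(\rho_l,\operatorname{diam}Y)}N(Y,\rho).$$

The proof is in the Appendix.

View the partitions as a tree. The parts of $\mathcal P_t$ are its *nodes* of level $t$, and each has *weight* $\rho_t$. Let $\ell$ be the least integer with $\rho_\ell\ge2\beta S$. By (a) and (c), the whole tree has weight $\tilde O(\Phi(Y))$. Since $N(Y,\rho)$ is nonincreasing in $\rho$, the nodes of level at most $\ell$ have total weight $\tilde O(\Psi)$.

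Initially all sources are *active*, and exactly the nodes of level at most $\ell$ are *paid*. A node is *live* while it contains an active source. Let $p(v)$ and $u(v)$ be the total weights of the paid and the unpaid live nodes in the subtree of $v$, including $v$.

```
STAGE(Y)
  if h > ℓ then VISIT(root)
  if any sources are active then run one subsweep from all of them in H

VISIT(v)                                  (v has level l > ℓ)
  if l − 1 > ℓ then
      for each unvisited node v′ of level l − 1 within distance ρ_l of v do
          relocate to v′;  VISIT(v′);  relocate to v
  if u(v) > p(v) then TRIAL(v)
```

The loop includes the children of $v$. It also gives the following *order property*: if a trial at a node $v$ of level $l$ precedes a trial at a node $v'$ of lower level, then $v'$ is more than $\rho_l$ away from $v$. Otherwise the ancestor of $v'$ at level $l-1$ would have been completely visited before the trial at $v$.

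A trial is a subsweep with a limited supply of edges. The supply is controlled by *records*, which are shared by all trials of the stage. A record $(e,x,t)$ consists of an edge, a source, and a level $t\ge\ell$. A source $x$ is *full at level $t$* if at least $\rho_t$ records of level $t$ have their sources within distance $3\rho_t$ of $x$.

For $v$ of level $l$, the procedure Trial$(v)$ runs a subsweep from the set $A$ of active sources in $v$. When the subsweep probes a vertex $z$, choose a source $x\in A$ joined to $z$ by fewer than $S$ reported edges, and answer as follows.

1. If $x$ is full at every level $t$ with $\ell\le t<l$, then *close* $z$. That is, delete all unreported edges at $z$ for the rest of this trial, and answer that there is no edge.
2. Otherwise report an unreported, undeleted edge $e$ of $H$ at $z$, if there is one. If $e$ already has a record $(e,x',t')$ with $t'<l$ and $|xx'|\le\rho_{t'}$, write nothing. If it has none, write a record $(e,x,t)$, for some $t$ with $\ell\le t<l$ at which $x$ is not full.

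When the subsweep ends, a source of $A$ stays active only if it is within distance $S$ of a closed vertex in the *current* graph $K$. Every node in the subtree of $v$ that is still live then becomes paid.

No record is written at a level where its source is full. By considering the last record written in a set, we get:

$$\text{a set of diameter at most }3\rho_t\text{ contains the sources of at most }\rho_t\text{ records of level }t.\tag{2}$$

**Lemma 5** *The stage expands every vertex at distance less than $a'$ from $Y$ in $H$.*

**Proof:** The final subsweep takes care of the sources that remain active. Suppose a trial deactivates $x$, and let $x=z_0,\dots,z_m$ be a path in $H$ with $m<a'$.

Assume inductively that the path up to $z_i$ is known after the trial and was not deleted. Then $z_i$ is not closed, and the subsweep expanded it. To answer those probes the stage had to expand $z_i$ in $H$. So, if $i<m$, the edge $z_iz_{i+1}$ is known. It follows that $z_{i+1}$ is not closed either, and this edge was not deleted. □

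### 4.3 Counting the moves

Let $P$ be the total weight of the nodes that are ever paid in the stage.

**Lemma 6** *The stage makes $\tilde O\bigl(U(q+1)(P+M)+\Phi(Y)\bigr)$ moves.*

**Proof:** Relocating to a node and back costs $O(\beta)$ times its weight, and happens once per node. Together with the walks to a starting source for each subsweep, this costs $\tilde O(\Phi(Y))$.

Consider a trial at $v$. By Lemma 4(a), $\Phi(A)\le\beta(p(v)+u(v))$. Each reported edge has a record of some level $t<l$ whose source is within $\rho_t$ of a live level-$t$ node below $v$. By (2), each such node accounts for at most $\rho_t$ edges. So at most $p(v)+u(v)$ edges are reported. As $u(v)>p(v)$, the trial costs $\tilde O(U(q+1)u(v))$.

We next bound the sum of $u(v)$ over the trials. Just before the trial at $v$, each proper descendant $v'$ satisfies $u(v')\le p(v')$. This is trivial at levels up to $\ell$. At higher levels it held when the visit to $v'$ ended, and any later trial above $v'$ set $u(v')$ to zero.

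Let $D$ be the weight of the paid nodes that cease to be live in this trial. Apply the inequality to the maximal proper subtrees that lose all their active sources. It shows that the unpaid proper descendants that cease to be live weigh at most $D$. If $v$ itself ceases to be live, the inequality for one of its live children gives $\rho_l\le2\beta D$. All other unpaid live nodes of the subtree become paid. Hence

$$u(v)\le(\text{newly paid weight})+(2\beta+1)D.$$

A node becomes paid at most once and ceases to be live at most once. So the sum of $u(v)$ over all trials is $\tilde O(P)$.

Finally, $u\le p$ holds at the root before the last subsweep. Its sources therefore have spread at most $2\beta P$, and it is given at most $M$ edges. □

It remains to bound $P$. For $t\ge\ell$, call a source $x$ *linked at level $t$* if there is a source $y\in Y$ with $|xy|>\rho_t$ whose distance from $x$ in $K$ is at most $2S$ at the **end** of the stage. We call $y$ a *partner* of $x$. Choose a maximal set of sources linked at level $t$ that are pairwise more than $\rho_t$ apart, and let $\tau_t$ be its size.

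**Lemma 7** $P=\tilde O\bigl(\Psi+\Phi(Y)/Q+M+\sum_{t\ge\ell}\rho_t\tau_t\bigr)$.

**Proof:** We first count the records. Suppose $(e,x,t)$ is followed by another record of $e$, with source $y$, written in a trial of level $l'$. If $t<l'$, then $|xy|>\rho_t$ by rule 2. If $t\ge l'$, the earlier trial had level greater than $t$, and the order property again gives $|xy|>\rho_t$. Both $x$ and $y$ are joined to an end of $e$ by fewer than $S$ known edges. So $x$ is linked at level $t$.

The sources linked at level $t$ are covered by $\tau_t$ balls of radius $\rho_t$. At most $M$ records are the last on their edge. Writing $R_t$ for the final number of records of level $t$, we get from (2)

$$\sum_tR_t\le M+\sum_t\rho_t\tau_t.\tag{3}$$

Now take a paid node of level $t+1>\ell$. It contains a source $x$ that stayed active after a trial of level at least $t+1$. So $x$ is within distance $2S$, in the final graph $K$, of a source $y$ that is full at level $t$. Either $|xy|\le\rho_t$, or $x$ is linked at level $t$.

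Full sources more than $6\rho_t$ apart owe their fullness to disjoint sets of records. Hence at most $R_t/\rho_t$ balls of radius $6\rho_t$ cover the sources full at level $t$. Every paid node of level $t+1$ therefore meets one of at most $\tau_t+R_t/\rho_t$ balls of radius $7\rho_t$. By Lemma 4(b), the number of these nodes is at most

$$g\,(\tau_t+R_t/\rho_t)+2N(Y,\rho_t)/Q.$$

Multiply by $\beta\rho_t$, sum over $t$, and use (3) and Lemma 4(c). The nodes paid at the start add $\tilde O(\Psi)$. □

A single stage can have $\sum_t\rho_t\tau_t$ of order $W$. The next lemma says that all the stages together have little more. The reason is that each stage measures distances in a graph containing the shortcuts found before it. We restore the index $j$, and set $\tau_{j,t}=0$ when $\rho_t<2\beta S_j$.

**Lemma 8** $\sum_{j,t}\rho_t\tau_{j,t}=O(gW)$.

**Proof:** Fix $t$, and put $\rho=\rho_t$ and $\sigma=\rho/(2\beta)$. Only stages with $S_j\le\sigma$ matter, and if there are any, $\sigma$ is an integer. By (1), their sources have depth between $a-2\sigma$ and $a$. Fix a shortest-path forest of $H$ rooted at $X$, and group these sources into $n$ *cells* as follows.

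* If $a\ge4\sigma$, choose the depth in $(a-4\sigma,\,a-2\sigma]$ with the fewest vertices. Group the sources by their ancestors at that depth.
* If $a<4\sigma$, partition $X$ into $N(X,\sigma)$ sets of diameter at most $\sigma$, as measured at the start of the sweep. Group the sources by the sets containing their roots.

In both cases, sources of stages up to $j$ that share a cell are within distance $9\sigma$ at the start of stage $j$. We claim that

$$\sum_j\tau_{j,t}\le9n.\tag{4}$$

*A graph of shortcuts.* In stage $j$, choose a partner for each of the $\tau_{j,t}$ selected sources. The partner of $x$ is within $\rho/2$ of at most one selected source, and that source is not $x$. These conflicts form a loopless digraph of out-degree at most one, which is 3-colorable. Keep a largest color class. Each kept source is then more than $\rho/2$ away from all other kept sources and from the partners of all kept sources.

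Form a multigraph $\Gamma$ on the cells. For each kept source of each stage, add an edge from its cell, the *tail*, to the cell of its partner. Regard the edges as undirected.

A walk of at most $2g$ edges from stages before $j$ joins cells whose stage-$j$ sources are within

$$(2g+1)\,9\sigma+2g\cdot2\sigma\le\rho/2$$

of each other at the start of stage $j$. This gives the following property.

> $(*)$ If $f$ is an edge of stage $j$, no walk of at most $2g$ earlier edges leads from the tail of $f$ to its other end, or to an end of another edge of stage $j$. This includes the empty walk.

So $\Gamma$ has no cycle of length at most $2g$. Indeed, on such a cycle we could take an edge of the latest stage and walk from its tail in the opposite direction, contradicting $(*)$.

*Counting its edges.* Call an edge *heavy* if at least $Q$ cells can be reached from its tail by at most $g$ edges of earlier stages. By $(*)$, these sets of cells are disjoint for the edges of one stage. Each stage thus has at most $n/Q$ heavy edges, and there are at most $n$ in all.

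Suppose more than $2n$ edges are not heavy. Among them, repeatedly delete cells of degree at most two. This leaves a nonempty subgraph of minimum degree at least three. Let $f$ be one of its edges from the latest stage.

Consider the non-backtracking walks of length $g$ in this subgraph that start at the tail of $f$ and do not begin with $f$. There are at least $2^g=Q$ of them. By $(*)$ they use only earlier edges, and since there are no short cycles they end at different cells. So $f$ is heavy, a contradiction. Hence $\Gamma$ has at most $3n$ edges, which proves (4).

*Summing over levels.* It remains to show that the products $\sigma n$ sum to $O(W)$ over the levels that contribute. In the first case, $\sigma n$ is at most the number of vertices with depth in $(a-4\sigma,\,a-2\sigma]$. These intervals are disjoint for different $t$, so they contribute at most $W$.

In the second case, the levels with $\sigma\le\operatorname{diam}X$ contribute $\sum\sigma N(X,\sigma)\le2\Phi(X)$. At the other levels there is one cell, of diameter at most $9\sigma<\rho$, so no source is linked. □

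**Proof of Theorem 3:** Lemma 5 gives correctness. Relocating between stages, and returning at the end, costs $O(W)$ each time. By Lemmas 3, 7 and 8, the sum of $P+M$ over the stages is $\tilde O(W)$. Lemma 6 now bounds the total by $\tilde O(U(q+1)W+QW)$. □

**Corollary 1** *For $k\ge4$, we have $U(k)\le2^{O(\sqrt{\log k\,\log\log k})}$.*

**Proof:** Put $k_0=2$ and $k_{i+1}=Q(k_i-1)$, so that $k_i\ge(Q/2)^i$. Lemma 2 and Theorem 3 give $U(k_i)\le Qg^{O(i+1)}$. Take $g=\lceil\sqrt{\log k\log\log k}\,\rceil$ and $i=\lceil\log k/(g-1)\rceil$. □

**Proof of Theorem 1:** Sweep $G$ from $\{s\}$ with $a=r$ and $b=1$. The precision is $\lceil\log(r+1)\rceil$. Every probe is made at a vertex joined to $s$ by fewer than $r$ known edges. So $K$ contains only edges counted by $e(r)$, and all its vertices are within distance $r$ of $s$ in $K$. □

## 5 Finding the largest affordable ball: Locate

We now turn to the unknown radius. In this section the *cost* of a run is its number of moves plus twice the number of edges it adds to $K$. All radii are at most some number $\omega\ge1$, and $U=U(\lceil\log(\omega+1)\rceil)$.

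To *test* a radius $r$ with budget $M$, sweep from $X$ with $a=r$ and $b=1$. If $M+1$ edges are reported, abort and walk back. The test *passes* if $\mathrm{vol}_H(X,r)\le M$, in which case all those edges are known. Its cost is $O(U(\Phi(X)+M))$.

The procedure Locate$(T,R,M)$ runs in a graph $H$ and has three arguments.

* $M\ge1$ is an integer budget.
* $T$ is a rooted tree in $K$, possibly a single vertex, with at most $M$ edges. Its leaves are all equally far from the root, and they are the sources $X$. Its other vertices meet no edge of $H$.
* $R$ is a set of radii containing 0.

It returns the largest $r\in R$ with $\mathrm{vol}_H(X,r)\le M$, and leaves those edges known. It probes only at depths less than $\max R$. Lemma 1 gives $\Phi(X)\le2M+1$, so a test with budget $O(M)$ costs $O(UM)$.

**Theorem 4** *If $|R|\le2^k$ with $k\ge2$, then Locate can be carried out at cost $M\,U\,2^{O(\sqrt{\log k})}$.*

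**Proof:** Let $L(k)M$ bound the cost when $|R|\le2^k$. One test gives $L(1)=O(U)$. We show that, for all integers $Q\ge2$ and $q\ge1$,

$$L(Qq)\le14L(q)+O(QU).\tag{5}$$

This gives $L(Q^i)=O(14^iQU)$, and the choice $Q=2^{\lceil\sqrt{\log k}\rceil}$ proves the theorem.

Write $v(r)=\mathrm{vol}_H(X,r)$. If $M\le Q$, test the radii $1,2,\dots,\min(M+1,\max R)$. This suffices, since $v(M+1)\le M$ implies that no vertex has depth $M+1$. So assume $M>Q$, and put $m=\lceil M/Q\rceil\le2M/Q$.

*The state.* The robot keeps a set $C$ of consecutive members of $R$ that contains the answer. Put $\lambda=\min C$. Throughout, $v(\lambda)\le M$, and the edges counted by $v(\lambda)$ are known. Let $H_\lambda$ be $H$ without these edges.

As $\lambda$ grows, the robot extends a shortest-path forest from $X$ down to depth $\lambda$. It also *discards* some vertices. The *working tree* is the union of the paths, through $T$ and the forest, from the root of $T$ to those vertices of depth $\lambda$ that have no discarded ancestor. Here a vertex counts as its own ancestor.

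A *piece* is a subtree of the working tree with at most $m$ edges, chosen as follows. If the working tree has at most $m$ edges, take all of it. Otherwise find a lowest vertex whose subtree has more than $m$ edges. If the subtree of one of its children has at least $m/2$ edges, take that subtree. If not, each branch below the vertex has at most $\lceil m/2\rceil$ edges, and we collect branches until they have at least $m/2$. A piece is a valid first argument for Locate in $H_\lambda$ with budget $m$.

```
LOCATE(T, R, M)
  C ← R
  while |C| > 1 and the working tree is not empty do
      choose a piece T′
      cut C into at most 2^q consecutive blocks of size at most ⌈|C|/2^q⌉
      r ← λ + LOCATE(T′, {min B − λ : B a block}, m), run in H_λ
      let B be the block starting at r, and let the next block start at r⁺
      test r, and r⁺ if it exists, from X in H with budget M
      (a) if r fails then remove the radii ≥ r from C,
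                          and discard the leaves of T′
      (b) else if r⁺ fails or does not exist then C ← B
      (c) else remove the radii < r⁺ from C
  if |C| = 1 then return λ
  test max C with budget 6M, and compute the answer from the known edges
```

Each case keeps the answer in $C$ and maintains the stated properties of $\lambda$.

*The number of iterations.* At most $2M$ edges ever enter the working tree. Each occurrence of (a), except possibly the last, removes at least $m/2$ of them for good. So (a) occurs at most $4M/m+1\le4Q+1$ times.

Case (b) occurs at most $Q$ times, because $|R|\le2^{Qq}$.

In case (c), the recursive call has shown that more than $m$ edges of $H_\lambda$ have an end at distance less than $r^+-\lambda$ from the leaves of $T'$. Hence $v(r^+)>v(\lambda)+m$. Since $v(\lambda)$ never exceeds $M$, case (c) occurs at most $Q$ times.

*The last test passes.* Suppose the working tree is empty. Extend the robot's forest to a shortest-path forest of $H$. Take an edge counted by $v(\max C)$ but not by $v(\lambda)$. Its shallower end has depth at least $\lambda$, so it descends from a discarded vertex.

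Consider the iteration that discarded this vertex, and let $\lambda'$ and $r'$ be its values of $\lambda$ and $r$. Then $\lambda'\le\lambda$ and $r'>\max C$. The edge, and the forest path to it from the discarded vertex, lie in $H_{\lambda'}$. So the edge is one of the at most $m$ edges that the recursive call of that iteration counted at radius $r'-\lambda'$. Therefore

$$v(\max C)\le M+m\,(4M/m+1)\le6M.$$

*The cost.* There are at most $6Q+1\le7Q$ iterations. Each costs at most $2L(q)M/Q$ for the recursive call, and $O(UM)$ for the tests and relocations. This proves (5). □

## 6 Finding the treasure

The robot works in phases. A phase begins with the edges counted by $e(r)$ known, and increases $r$ by a small fraction.

```
HUNT(s)
  r ← 0
  while some vertex is at distance r from s do
      ω ← ⌈(r + 1) / log log(r + 4)⌉
      T ← the paths from s to these vertices in a breadth-first tree
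      H ← G without the edges counted by e(r)
      M ← 1 + the number of edges of T
      relocate to a leaf of T
      while LOCATE(T, {0, …, ω}, M) < ω do M ← 2M
      r ← r + ω
```

**Proof of Theorem 2:** Let $X$ be the set of leaves of $T$ in the phase that starts at radius $r$, and let $t_r$ be the number of edges of $T$. Then $\mathrm{vol}_H(X,x)=e(r+x)-e(r)$.

Fix $d$, and consider a phase with $r<d$. Here $\omega\le r+1\le d$. Put $r'=\min(d,r+\omega)$. The first call with $M\ge e(r')-e(r)$ leaves the edges counted by $e(r')$ known. By Theorem 4 and Corollary 1, the cost of the phase through that call is at most

$$2^{O(\sqrt{\log\log d\,\log\log\log d})}\bigl(1+t_r+e(r')-e(r)\bigr),$$

where the first factor is a constant for $d<16$. The differences $e(r')-e(r)$ sum to at most $e(d)$.

The levels of $T$ have nondecreasing sizes. So $t_r$ is at most twice the number of vertices whose distance from $s$ lies in $(r/2,r]$. A vertex at distance $D$ is counted in this way only when $D\le r<2D$, which holds in $O(\log\log(D+4))$ phases. Hence

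$$\sum_{r<d}(1+t_r)=O\bigl(e(d)\log\log(d+4)\bigr),$$

where the sum is over phases. This proves the first property.

During a phase, all vertices within distance $r$ of $s$ have been visited, so $\delta\ge r+1$. Every probe is made at a vertex joined to $s$ by fewer than $r+\omega$ known edges. Thus every vertex of $K$ has a known path to $s$ of length at most $r+\omega\le\delta+o(\delta)$. This proves the second property.

For the last assertion, interrupt each phase after every $\omega$ traversals and at its end. The robot walks to $s$, and then back to where it stopped. A trip has length at most $2(r+\omega)+\omega\le2\delta+o(\delta)$. The cost grows by a factor $O(\log\log(d+4))$, which $F(d)$ absorbs. □

## 7 Open problems

We have shown that the overhead of teleport-free breadth-first search is $(\log d)^{o(1)}$. We have not determined its exact order, and we prove no lower bound. Both of our recursions lose a factor at each level, partly because a recursive call repeats work done by earlier calls. Can this loss be avoided, to give an overhead polynomial in $\log\log d$?

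The bound of [6] also holds for a robot on a tether, which must retrace its steps to rewind the rope. Our robot depends on travelling freely along the shortcuts it finds, and our proof does not cover that model.

## Appendix

**Proof of Lemma 4:** Start with the singletons, and stop at the first partition with one part. Given $\mathcal P_t$, put $n=N(Y,\rho_t)$ and partition $Y$ into $n$ sets of diameter at most $\rho_t$. Assign each part of $\mathcal P_t$ to one set that it meets. The nonempty unions of parts assigned to the same set are called *atoms*. There are at most $n$ atoms, each of diameter at most $3\rho_t$. Call two atoms adjacent if they are within distance $14\rho_t$.

While the remaining graph of atoms has a ball of radius $g$ with at least $Q$ atoms, remove that ball and make it an irregular part. This creates at most $n/Q$ parts.

Next perform $g$ rounds. In a round, repeatedly pick an available atom, and let $B_i$ be the ball of radius $i$ about it in the graph of available atoms. Take the least $i$ with $|B_{i+1}|<2|B_i|$. We have $i<g$, since $|B_g|<2^g$. Make $B_i$ a regular part, and set $B_{i+1}\setminus B_i$ aside until the next round.

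The parts made in one round are pairwise nonadjacent, and they use at least half of the atoms available at its start. After $g$ rounds at most $n/Q$ atoms remain. Make each of them an irregular part.

Every part has diameter at most $(2g+1)\,3\rho_t+2g\cdot14\rho_t\le\rho_{t+1}$, and there are at most $n$ parts. This gives (a). It also shows that the construction stops, since $n=1$ once $\rho_t\ge\operatorname{diam}Y$. Two parts that meet a ball of radius $7\rho_t$ are adjacent, so the ball meets at most one regular part from each round. This gives (b).

For (c), first suppose $\rho_t\le\operatorname{diam}Y$. The integers $\rho$ in $(\rho_t/2,\rho_t]$ contribute at least $\rho_tN(Y,\rho_t)/2$ to the sum on the right, and these intervals are disjoint.

At most one $t<h$ has $\rho_t>\operatorname{diam}Y$. For this $t$ we have $N(Y,\rho_t)=1$. Also $\rho_t\le\beta\operatorname{diam}Y$, because $\mathcal P_t$ has more than one part. If this $t$ is at most $l$, the sum on the right is at least $\operatorname{diam}Y$. The left side is therefore at most $\beta+2\le2\beta$ times that sum. □
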